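# Leaf Identification with the Score on Additive Models with Arbitrary Noise: a Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** The NoGAM algorithm of Montagna et al. (2023) rests on one result: in an identifiable additive noise model, a node is a leaf exactly when its score entry is a function of its regression residual. We give a short proof that treats any number of variables at once. If a score entry is a function of the residual, its values at two points a fixed distance apart trace out a plane curve. At a non-leaf node, the identifiability condition makes the same pair of values fill an open set. The proof needs one derivative computation, Fubini's theorem and the inverse function theorem. It uses no identifiability theorem, no nonlinearity of the mechanisms and no smoothness of the regression functions.

## 1. Introduction

Observational data determine a causal graph only when the generating process is restricted, and additivity of the noise is among the most useful restrictions. Hoyer et al. (2009) show that the direction of a bivariate additive model is identifiable unless a certain differential equation holds, and Peters et al. (2014) extend this to general graphs. Rolland et al. (2022) find the leaves of a nonlinear Gaussian model from its score, the gradient of the log-density. Montagna et al. (2023) remove Gaussianity: their Lemma 1 characterizes leaves as the nodes whose score entry can be predicted without error from a regression residual. Closest to our work, Montagna et al. (2025) extend this characterization to all restricted additive noise models, with linear mechanisms allowed. Other criteria based on the score are proposed by Xi et al. (2025) and Qiu et al. (2026).

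Our goal is a brief and complete proof of the characterization, in the more general form. The difficult half is to show that the score entry of a non-leaf node is not a function of its residual. The identity to be excluded holds only almost surely and involves two regression functions known only to be measurable. The identifiability assumption, in contrast, concerns third derivatives at a single point. We connect the two through the fact that a smooth curve has no area.

Section 2 fixes the model and the problem. Section 3 shows why non-constancy of the score is not enough. Section 4 carries out the computation and states the results, whose proofs are completed in Appendices A and B. Appendices C and D discuss weaker regularity and earlier arguments.

## 2. Background knowledge

**Model definition.** Let $\mathcal G$ be a directed acyclic graph on $\{1,\dots,d\}$. We write $\mathrm{PA}_m$ and $\mathrm{ND}_m$ for the parents and the non-descendants of $m$, and call a node without children a *leaf*. The additive noise model (ANM) is

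$$X_m := f_m(\mathbf X_{\mathrm{PA}_m})+N_m,\qquad m=1,\dots,d, \tag{1}$$

where the $N_m$ are independent, have mean zero and have strictly positive densities $e^{g_m}$. The density of $\mathbf X$ is then positive, with

$$\log p(\mathbf x)=\sum_{m=1}^d g_m\big(x_m-f_m(\mathbf x_{\mathrm{PA}_m})\big). \tag{2}$$

Marginal and conditional densities are those computed from (2). The $i$-th entry of the score is $s_i:=\partial_{x_i}\log p$.

**Identifiability assumptions.** The basic assumption is the following.

**Condition 1** (Hoyer et al., 2009; Condition 19 of Peters et al., 2014). *The functions $f,k,g:\mathbb R\to\mathbb R$ are three times differentiable, and there is a point $(x,y)$ with $f'g''\neq0$ at which the equation*

$$k'''=k''\left(-\frac{g'''f'}{g''}+\frac{f''}{f'}\right)-2g''f''f'+g'f'''+\frac{g'g'''f''f'}{g''}-\frac{g'(f'')^2}{f'} \tag{3}$$

*fails. Derivatives of $f$ and $k$ are evaluated at $x$, and those of $g$ at $y-f(x)$.*

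Like Montagna et al. (2023), we assume that (1) is a *restricted* ANM (Definition 27 of Peters et al., 2014). That is, for every edge $i\to j$ and every set $S$ with $\mathrm{PA}_j\setminus\{i\}\subseteq S\subseteq \mathrm{ND}_j\setminus\{i,j\}$, there is a value $\mathbf x_S$ of positive density such that Condition 1 holds for

$$f=f_j(\mathbf x_{\mathrm{PA}_j\setminus\{i\}},\,\cdot\,),\qquad k=\log p_{X_i\mid \mathbf X_S}(\,\cdot\mid\mathbf x_S),\qquad g=g_j. \tag{4}$$

Restricted ANMs are defined with three derivatives. Beyond Condition 1, we use only that the $f_m$ and $g_m$ are $C^2$, so that each $s_i$ is $C^1$. Appendix C lowers $C^2$ to $C^1$.

**Topological ordering definition.** An ordering of the nodes is *topological* if every node comes before its children.

**Problem definition.** Let $\mathbf X_{\setminus i}$ denote all variables other than $X_i$, and set

$$R_i:=X_i-\mathbf E[X_i\mid \mathbf X_{\setminus i}],\qquad h^*(R_i):=\mathbf E[s_i(\mathbf X)\mid R_i].$$

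As in the original statement, these conditional expectations are presumed to exist. We want to show that $h^*(R_i)$ predicts $s_i(\mathbf X)$ without error exactly when $i$ is a leaf.

## 3. Limitations of the non-constancy argument

The bivariate argument of Montagna et al. (2023, Appendix B) starts from two properties, which are their Equations (4) and (5):

- $f'g''\neq0$ outside a finite set.
- $\partial_{x_i}s_i\neq0$ wherever $f'g''\neq0$.

It infers that $s_i$ is not constant given $R_i$, on the ground that observing $R_i$ does not restrict the support of $\mathbf X$. However, observing $R_i$ confines $\mathbf X$ to a level set of the residual, and a non-constant function can be constant on each such set.

**Example 1.** Let $X_1:=N_1$ and $X_2:=X_1+N_2$, with standard normal noise. Then $s_1=x_2-2x_1$. Both properties hold, since $f'g''=-1$ and $\partial_{x_1}s_1=-2$. Yet $R_1=X_1-X_2/2$, so $s_1(\mathbf X)=-2R_1$, although node 1 is not a leaf.

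This model violates Condition 1, so it does not contradict the characterization. It shows that the two properties alone cannot prove it. We therefore look at the *direction* of the gradient of $s_i$, which in the example is constant.

## 4. Leaf identification via the score function

### 4.1 Score function of a non-leaf node

Let $i$ be a non-leaf node. Fix a topological ordering, let $j$ be the last child of $i$ in it, and let $S$ consist of the nodes before $j$ other than $i$. Then $\mathrm{PA}_j\setminus\{i\}\subseteq S\subseteq \mathrm{ND}_j\setminus\{i,j\}$. Hence there is a value $\mathbf x_S$ for which the triple (4) satisfies Condition 1, at some point $(x_0,y_0)$.

Write points of $\mathbb R^d$ as $(x,y,w)$, where $x=x_i$, $y=x_j$, and $w$ collects the remaining coordinates (none if $d=2$). Choose any $w_0$ that agrees with $\mathbf x_S$ on $S$. On the plane $w=w_0$, the terms of (2) fall into three groups:

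- The terms before $j$ add up to the log-density of $(X_i,\mathbf X_S)$, which is $k(x)$ plus a constant.
- The term of $j$ is $g(y-f(x))$.
- The terms after $j$ do not involve $x$, because $j$ is the last child of $i$.

Therefore

$$s_i(x,y,w_0)=k'(x)-f'(x)\,g'(y-f(x)). \tag{5}$$

Near $(x_0,y_0)$ we have $f'g''\ne0$, and differentiating (5) gives

$$(\partial_xs_i,\ \partial_ys_i)=f'g''\cdot(\rho,\,-1),\qquad \rho:=\frac{k''-f''g'}{f'g''}+f'. \tag{6}$$

By the quotient rule,

$$\boxed{\,f'g''\,\partial_x\rho=k'''-f'''g'+2f'f''g''-(k''-f''g')\left(\frac{f''}{f'}-\frac{f'g'''}{g''}\right)} \tag{7}$$

The right-hand side of (7) is the left-hand side of (3) minus its right-hand side. So $\partial_x\rho(x_0,y_0)\neq0$, and there is $x_1$ arbitrarily close to $x_0$ with $\rho(x_1,y_0)\ne\rho(x_0,y_0)$. By (6),

$$\text{the vectors }(\partial_xs_i,\partial_ys_i)\text{ at }(x_0,y_0,w_0)\text{ and }(x_1,y_0,w_0)\text{ are linearly independent.} \tag{8}$$

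### 4.2 Functions of a residual

Put $z=(y,w)$ and consider $u(x,z)=h(x-q(z))$. If $h$ and $q$ are differentiable, then $(\partial_xu,\partial_yu)$ is a multiple of $(1,-\partial_yq(z))$, whose direction does not depend on $x$. The same conclusion holds when only $u$ is smooth.

**Lemma 1.** *Let $d\ge2$, let $I\subseteq\mathbb R$ and $Z\subseteq\mathbb R^{d-1}$ be open, and let $u\in C^1(I\times Z)$. Suppose that $u(x,z)=h(x-q(z))$ Lebesgue almost everywhere, for some measurable real functions $h$ and $q$. Then for all $x_0,x_1\in I$ and $z_0\in Z$, the vectors $(\partial_xu,\partial_yu)$ at $(x_0,z_0)$ and $(x_1,z_0)$ are linearly dependent.*

The proof is in Appendix A.

### 4.3 Characterization of the leaves

Comparing (8) with Lemma 1 gives the result.

**Theorem 1** (Lemma 1 of Montagna et al., 2023). *Let $\mathbf X$ be generated by a restricted ANM. For every node $i$,*

$$\mathbf E\Big[\big(h^*(R_i)-s_i(\mathbf X)\big)^2\Big]=0\iff i\text{ is a leaf.}$$

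**Discussion.** The proof, in Appendix B, shows slightly more. At a non-leaf node, no measurable $h$ and $q$ satisfy $s_i(\mathbf X)=h(X_i-q(\mathbf X_{\setminus i}))$ almost surely. Thus even a misspecified regression cannot give such a node zero error in the population.

Deleting a leaf changes neither the joint law of the other variables nor the descendant relations among them, so the remaining model is again restricted. Repeated use of Theorem 1 therefore yields a topological ordering, which is the population guarantee of NoGAM.

## 5. Conclusion

Condition 1 says that, at a non-leaf node, the gradient of $s_i$ in the plane of $i$ and its last child changes direction as $x_i$ varies. A function of the residual cannot behave in this way, however irregular the regression functions are. These two facts give the leaf criterion behind NoGAM.

## Appendix A. Proof of Lemma 1

Call $z\in Z$ *good* if $u(x,z)=h(x-q(z))$ for almost every $x\in I$. By Fubini's theorem, almost every $z$ is good. For good $z$, the $C^1$ function $t\mapsto u(t+q(z),z)$ equals $h$ almost everywhere on the open set $I-q(z)$. By continuity, any two of these functions agree wherever both are defined. They therefore form a single $C^1$ function $H$ on an open set $T\subseteq\mathbb R$, with

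$$u(x,z)=H(x-q(z))\qquad\text{for all }x\in I\text{ and all good }z.$$

Put $\delta=x_1-x_0$ and define, near $(x_0,z_0)$,

$$\Phi(x,y,w):=\big(u(x,y,w),\ u(x+\delta,y,w),\ w\big).$$

Whenever $z$ is good, $\Phi(x,z)$ lies in $\Gamma\times\mathbb R^{d-2}$, where

$$\Gamma:=\{(H(t),H(t+\delta)):\ t,\,t+\delta\in T\}.$$

The set $\Gamma$ is the image of an open subset of $\mathbb R$ under a $C^1$ map, so it has zero area. Thus $\Phi$ sends almost every point into a null set.

The Jacobian determinant of $\Phi$ at $(x_0,z_0)$ is the determinant of the two vectors in the statement. If it were nonzero, $\Phi$ would be a $C^1$ diffeomorphism on a neighbourhood $U$ of that point. Preimages of null sets under a diffeomorphism are null, so $U$ would be null, which is absurd. ∎

## Appendix B. Proof of Theorem 1

**(i) A leaf has zero error.** If $i$ is a leaf, then $\mathbf X_{\setminus i}$ is a function of the other noise terms, hence independent of $N_i$. So $\mathbf E[X_i\mid\mathbf X_{\setminus i}]=f_i(\mathbf X_{\mathrm{PA}_i})$ and $R_i=N_i$. Only the $i$-th term of (2) involves $x_i$, so $s_i(\mathbf X)=g_i'(N_i)=g_i'(R_i)$. Hence $h^*(R_i)=s_i(\mathbf X)$ almost surely.

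**(ii) A node with zero error is a leaf.** Zero error means that $s_i(\mathbf X)=h^*(X_i-q(\mathbf X_{\setminus i}))$ almost surely, where $q(\mathbf X_{\setminus i})=\mathbf E[X_i\mid\mathbf X_{\setminus i}]$. Since $p>0$, this identity holds Lebesgue almost everywhere. If $i$ were not a leaf, Lemma 1 with $u=s_i$, $I=\mathbb R$ and $Z=\mathbb R^{d-1}$ would contradict (8). ∎

## Appendix C. Weaker regularity assumptions

The two variants below are independent of each other. Neither affects part (i).

**Continuously differentiable mechanisms.** Suppose the $f_m$ and $g_m$ are only $C^1$, with higher derivatives existing only as Condition 1 requires. Assume $s_i(x,z)=h(x-q(z))$ almost everywhere. By Fubini's theorem, $h$ agrees almost everywhere with a continuous function. For $\eta>0$, the function

$$u_\eta(x,z):=\frac{\log p(x+\eta,z)-\log p(x,z)}{\eta}=\frac1\eta\int_0^\eta s_i(x+t,z)\,dt$$

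is $C^1$. It equals $h_\eta(x-q(z))$ almost everywhere, with $h_\eta(r):=\eta^{-1}\int_0^\eta h(r+t)\,dt$, so Lemma 1 applies to it. On the plane $w=w_0$, (5) shows that $s_i$ is $C^1$ in $(x,y)$. Hence $(\partial_xu_\eta,\partial_yu_\eta)\to(\partial_xs_i,\partial_ys_i)$ on that plane as $\eta\to0$. Linear dependence passes to the limit, and again contradicts (8).

**Noise supported on an interval.** Suppose each noise density is positive and $C^2$ on an open interval and vanishes outside it, as for centered Beta or Gamma noise. Read Condition 1 at points where $(\mathbf X_S,X_i,X_j)$ has positive density. The set $\{p>0\}$ is open, and the coordinates after $j$ can be chosen one at a time so that it contains $(x_0,y_0,w_0)$. Part (ii) then applies, with $I\times Z$ a small box around this point and $x_1\in I$.

## Appendix D. Comparison with earlier arguments

**Borrowed ingredients.** Part (i) is the argument of Montagna et al. (2023). The ratio $\rho$ and identity (7) are the computation by which Hoyer et al. (2009) obtain (3). Reducing to two variables through a last child comes from the multivariate identifiability proof of Peters et al. (2014), and Montagna et al. (2023) make a similar choice. Lemma 1 adapts the classical principle that functionally dependent maps have a vanishing Jacobian. Our contribution is to apply that principle to a score entry and its translate.

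**Steps that are avoided.** The original proof works with conditional variances given $R_i$, treats the bivariate and multivariate cases in turn, and relies on the two properties of Section 3. None of this is needed here. Removing the nonlinearity assumption is due to Montagna et al. (2025), and our comparison with that work concerns its statement only.

Another route is to integrate $s_i=h^*(R_i)$ in $x_i$, deduce that $R_i$ is independent of $\mathbf X_{\setminus i}$, and appeal to the identifiability theory of Peters et al. (2014). Written out in full, that route still contains (7) and a reduction to two variables. It must also justify differentiating the backward model, and pass from almost every $\mathbf x_S$ to the single value that the assumption supplies. Lemma 1 replaces the integration and both of these steps.
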